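# A Short Convergence Proof for Two Projection Algorithms for the Semialgebraic Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Qu and Qiu proposed two projection algorithms with line search for the non-convex split feasibility problem. They proved convergence theorems for bounded iterates when the two closed sets are semialgebraic. We prove both theorems, under the same assumptions, without the Kurdyka-Łojasiewicz inequality. A slack variable fills the gaps between consecutive objective values, so that each step can be compared directly with its own arc of one bounded semialgebraic curve. The only results quoted in the proof are the Tarski-Seidenberg theorem and the monotonicity theorem for functions of one variable.

**Key words:** *non-convex split feasibility problem, projection algorithm, semialgebraic curve, finite length, convergence*

**Mathematics Subject Classification:** *90C26, 90C30, 14P10*

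## 1 Introduction

Given nonempty closed sets $C\subseteq R^n$, $Q\subseteq R^m$ and a real $m\times n$ matrix $A$, the split feasibility problem asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

The convex case goes back to Censor and Elfving [7]. Byrne [6] solved it by the CQ algorithm, and Qu and Xiu [16] used an Armijo-type search to avoid computing $\|A\|$. Non-convex sets, which arise for instance from sparsity constraints, were treated by Chen, Pong, Tan and Zeng [8] and by Gibali, Sabach and Voldman [11].

Yang, Qu and Qiu [17] gave two algorithms with line search for the non-convex case. Each generates pairs $(x^k,y^k)\in C\times Q$. Their main results [17, Theorems 3.7 and 3.8] assume that $C,Q$ are semialgebraic and that the pairs are bounded. For the first algorithm, $\{x^k\}$ converges and every limit point of the pairs is critical for the model (2.1) below. For the second, the sequence of pairs has finite length and converges to a critical point.

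Their proofs follow the method of Attouch, Bolte and Svaiter [1] and Bolte, Sabach and Teboulle [5], which rests on the nonsmooth Kurdyka-Łojasiewicz (KL) inequality [3]. The simplest complete version of this method known to us is that of Lewis and Tian [14, Theorems 4.1, 4.3, 5.4 and 6.5]. It has four stages:

1. select a curve and construct from it a concave desingularizing function on a manifold;
2. pass to nonsmooth functions by stratification;
3. make the inequality uniform near the set of limit points;
4. derive from concavity a recursion between consecutive step lengths, and sum it.

In this paper we keep the selection of a curve and dispense with everything else on this list. We parametrize the curve by the value of $f(z)+u^2$, where $f$ is the objective and $u$ is a scalar slack variable. If a step lowers $f$ by $r^2$, the new iterate together with $u\in(0,r)$ accounts for every value that the step jumped over. This forces the curve to have speed at least a constant times $1/r$ on an interval of length $r^2$. The curve has finite length, so the numbers $r$ have a finite sum. This is Lemma 3.3. The rest of the proof consists of elementary estimates for projections, and needs no subdifferential calculus.

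Several ingredients come from earlier work. Selecting a nearly critical point on each level and using the finite length of the resulting curve is Kurdyka's idea [13]. It was developed under the name *talweg* in [4] and [9]. Replacing subgradients by a scalar slope condition follows [14], and the hypothesis of Lemma 3.3 is a variant of condition (3.1) there. Adding a square to the objective is familiar from inertial methods [15], where it serves to produce a Lyapunov function. Length bounds that are uniform on bounded sets are known for gradient curves [13] and for the gradient method [12]. What we have not found in the literature is the use of a slack variable to compare a discrete sequence directly with the curve.

Section 2 fixes the model and states the two quoted results. Section 3 contains the algorithms and the proof.

## 2 The Model and Preliminaries

Write $z=(x,y)$ and $S=C\times Q$. As in [17], problem (1.1) is modelled by

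$$\min_z\ \psi(z)=f(z)+\delta_S(z),\qquad f(x,y)=\tfrac12\|Ax-y\|^2, \tag{2.1}$$

where $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. The function $f$ is a convex quadratic, and $\nabla f$ is Lipschitz with constant $L=1+\|A\|^2$. For a nonempty closed set $D$, the set of points of $D$ nearest to $p$ is denoted by $P_D(p)$.

A point $z\in S$ is *critical*, written $z\in\operatorname{crit}\psi$, if $0$ belongs to the limiting subdifferential $\partial\psi(z)$. This set contains the Fréchet subdifferential. Hence $z$ is critical whenever $\psi(w)\ge\psi(z)-o(\|w-z\|)$ as $w\to z$.

Throughout, $l\in(0,1)$ and $\mu\in(0,\frac12)$ are the line search parameters, and

$$a=\frac{\mu l}{L}<\frac1{2L},\qquad b=\frac4a .$$

**Definition 2.1.** Let $K\subseteq S$ and $s\ge0$. A point $z\in K$ is *$s$-stationary on $K$* if

$$f(z)-f(w)\le b\,\big(s+\|w-z\|\big)\,\|w-z\|\qquad\text{for all } w\in K. \tag{2.2}$$

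A point $z$ that is $0$-stationary on $S$ is critical, because then $\psi(w)\ge\psi(z)-b\|w-z\|^2$ for every $w$.

**Definition 2.2.** A set is *semialgebraic* if it is a finite union of sets, each given by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

**Theorem 2.3** (Tarski-Seidenberg, [2, Proposition 2.2.4])**.** *A set is semialgebraic if it is defined by a finite formula built from semialgebraic conditions, the connectives "and", "or", "not", and quantifiers over real variables.*

**Theorem 2.4** (Monotonicity, [10, 4.1])**.** *Let $\theta$ be a real semialgebraic function on an open interval $J$. Then finitely many points divide $J$ into open intervals on each of which $\theta$ is $C^1$ and monotone (possibly constant).*

If $\theta$ is also bounded, each of these intervals contributes at most $2\sup|\theta|$ to the integral of $|\theta'|$. Therefore

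$$\int_J|\theta'(t)|\,dt<\infty. \tag{2.3}$$

## 3 The Projection Algorithms and Their Convergence

Let $h$ be $f$ regarded as a function of one block, $x$ or $y$, with the other block fixed. Let $D$ be the corresponding set, $C$ or $Q$. An *Armijo step for $h$ from $p\in D$* tries $\alpha=1,l,l^2,\dots$ in turn. At each trial it picks any

$$p^+\in P_D\big(p-\alpha\nabla h(p)\big),$$

and it returns the first $p^+$ for which

$$\alpha\|\nabla h(p^+)-\nabla h(p)\|\le\mu\|p^+-p\|. \tag{3.1}$$

The two algorithms of [17] can now be stated as follows.

**Algorithm 3.1.** Start from $x^0\in C$. For $k=0,1,\dots$:

**Step 1** Choose $y^{k+1}\in P_Q(Ax^k)$.

**Step 2** Obtain $x^{k+1}$ by an Armijo step for $f(\cdot,y^{k+1})$ from $x^k$.

**Algorithm 3.2.** Start from $(x^0,y^0)\in S$. For $k=0,1,\dots$:

**Step 1** Obtain $x^{k+1}$ by an Armijo step for $f(\cdot,y^k)$ from $x^k$.

**Step 2** Obtain $y^{k+1}$ by an Armijo step for $f(x^{k+1},\cdot)$ from $y^k$.

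Both algorithms stop if $Ax^{k+1}=y^{k+1}$. The last pair then minimizes $\psi$ and is critical, so we consider only infinite runs. We write $z^k=(x^k,y^k)$, and set $y^0=y^1$ in Algorithm 3.1.

**Lemma 3.1.** *An Armijo step terminates with $\alpha\in[a,1]$. With $g=\nabla h(p)$ and $d=p^+-p$, it satisfies*

$$h(p)-h(p^+)\ge\tfrac14\|d\|^2, \tag{3.2}$$

$$-\langle g,e\rangle\le\tfrac1a\big(\|d\|+\|e\|\big)\|e\|\qquad\text{whenever } p^++e\in D. \tag{3.3}$$

*Proof.* The Hessian $H$ of $h$ is $A^TA$ or $I$, and (3.1) reads $\alpha\|Hd\|\le\mu\|d\|$. Since $\|H\|\le L$, every trial with $\alpha\le\mu/L$ is accepted. So the search terminates, and either $\alpha=1$ or $\alpha/l>\mu/L$. In both cases $\alpha\ge a$.

If $p^++e\in D$, the definition of the projection gives $\|d+\alpha g\|^2\le\|e+d+\alpha g\|^2$, that is,

$$-\alpha\langle g,e\rangle\le\langle d,e\rangle+\tfrac12\|e\|^2 .$$

This implies (3.3). Taking $e=-d$ gives $\alpha\langle g,d\rangle\le-\frac12\|d\|^2$, and hence

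$$h(p^+)-h(p)=\langle g,d\rangle+\tfrac12\langle Hd,d\rangle\le-\frac{1-\mu}{2\alpha}\|d\|^2\le-\tfrac14\|d\|^2 .\qquad\square$$

To treat the two algorithms together, put

$$\bar z^k=\begin{cases}(x^k,y^{k+1})&\text{for Algorithm 3.1},\\ z^k&\text{for Algorithm 3.2},\end{cases}\qquad \Delta_k=\|z^{k+1}-\bar z^k\|.$$

Thus $\Delta_k$ is $\|x^{k+1}-x^k\|$ for the first algorithm and $\|z^{k+1}-z^k\|$ for the second.

**Lemma 3.2.** *For either algorithm, $f(z^k)-f(z^{k+1})=r_k^2$ for some $r_k\ge\Delta_k/2$, and $z^{k+1}$ is $r_k$-stationary on $S$.*

*Proof.* We have $f(\bar z^k)\le f(z^k)$, and $z^{k+1}$ arises from $\bar z^k$ by one Armijo step in each block. For Algorithm 3.2 this is the definition. For Algorithm 3.1, the inequality holds because $y^{k+1}$ is a point of $Q$ nearest to $Ax^k$. Moreover,

$$y^{k+1}\in P_Q(Ax^k)=P_Q\big(y^{k+1}-\nabla_yf(x^k,y^{k+1})\big),$$

so staying at $y^{k+1}$ is an Armijo step for $f(x^k,\cdot)$ with $\alpha=1$.

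Adding (3.2) for the two blocks gives $f(z^k)-f(z^{k+1})\ge\Delta_k^2/4$, which is the first claim.

Let $g=(g_1,g_2)$ consist of the partial gradients used in the two steps. Each is evaluated at a point within distance $\Delta_k$ of $z^{k+1}$, so

$$\|g-\nabla f(z^{k+1})\|\le2L\Delta_k\le\Delta_k/a .$$

Let $w\in S$ and $e=w-z^{k+1}$. Adding (3.3) for the two blocks and using the Cauchy-Schwarz inequality gives $-\langle g,e\rangle\le\frac1a(\Delta_k+\|e\|)\|e\|$. By convexity of $f$,

$$f(z^{k+1})-f(w)\le-\langle\nabla f(z^{k+1}),e\rangle\le\tfrac1a\big(2\Delta_k+\|e\|\big)\|e\|\le b\big(r_k+\|e\|\big)\|e\|.\qquad\square$$

The next lemma takes the place of the KL method.

**Lemma 3.3.** *Let $K\subseteq S$ be nonempty, compact and semialgebraic. There is $M<\infty$ with the following property. If $z^k\in K$ and $r_k\ge0$ are such that, for all $k$,*

$$f(z^k)-f(z^{k+1})=r_k^2\quad\text{and}\quad z^{k+1}\text{ is } r_k\text{-stationary on } K,$$

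*then $\sum_k r_k\le M$.*

*Proof.* Let $t_0=\min_Kf$, $t_1=\max_Kf$ and $J=(t_0,t_1)$. If $J$ is empty, take $M=0$. Otherwise, for $t\in J$ let $E_t$ be the set of triples $(s,z,u)$ such that

$$z\in K\text{ is } s\text{-stationary on }K,\qquad f(z)+u^2=t,\qquad 0\le u\le s\le\sqrt{t_1-t_0}.$$

This set is bounded and defined by closed conditions, so it is compact. It is nonempty: take a minimizer $z$ of $f$ on $K$ and $s=u=\sqrt{t-t_0}$.

Let $(s(t),z(t),u(t))$ be the lexicographically least element of $E_t$. In particular, $s(t)$ is the least value of $s$ occurring in $E_t$. These functions of $t$ are bounded, and they are semialgebraic by Theorem 2.3. By Theorem 2.4 and (2.3), applied to each coordinate, the function

$$v(t)=b\|z'(t)\|+2|u'(t)|$$

is defined outside a finite set, and $M:=\int_Jv(t)\,dt$ is finite.

Fix $t$ outside that finite set. For small $\tau>0$, apply (2.2) with $s=s(t)$, $z=z(t)$ and $w=z(t-\tau)$. Its left side equals $\tau-\big(u(t)^2-u(t-\tau)^2\big)$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives

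$$1-2u(t)u'(t)\le b\,s(t)\|z'(t)\|.$$

Since $0\le u(t)\le s(t)$, it follows that

$$1\le s(t)\,v(t). \tag{3.4}$$

Now consider the intervals $J_k=\big(f(z^{k+1}),f(z^k)\big)$. They are disjoint, lie in $J$, and have lengths $r_k^2$. For $t\in J_k$,

$$\Big(r_k,\ z^{k+1},\ \sqrt{t-f(z^{k+1})}\Big)\in E_t,$$

so $s(t)\le r_k$. Integrating (3.4) over $J_k$ gives $r_k^2\le r_k\int_{J_k}v$. Hence $r_k\le\int_{J_k}v$, also when $r_k=0$. Summing over $k$ yields $\sum_kr_k\le M$. $\square$

We can now prove Theorems 3.7 and 3.8 of [17], which are contained in parts (i) and (ii) below.

**Theorem 3.4.** *Suppose that the nonempty closed sets $C$ and $Q$ are semialgebraic.*

(i) *If Algorithm 3.1 generates a bounded sequence $\{(x^k,y^k)\}$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a point $x^*$. Moreover, $(x^*,y^*)\in\operatorname{crit}\psi$ for every limit point $y^*$ of $\{y^k\}$.*

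(ii) *If Algorithm 3.2 generates a bounded sequence $\{z^k\}$, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $\{z^k\}$ converges to a point $z^*\in\operatorname{crit}\psi$.*

*Proof.* Choose $\rho$ with $\|z^k\|\le\rho$ for all $k$, and let $K=\{z\in S:\|z\|\le\rho\}$. This set is compact and semialgebraic. By Lemma 3.2, $z^{k+1}$ is $r_k$-stationary on $S$, and therefore on $K$. Lemma 3.3 gives

$$\sum_k\Delta_k\le2\sum_kr_k\le2M.$$

This proves finite length, and hence convergence, of $\{x^k\}$ in (i) and of $\{z^k\}$ in (ii).

Let $z^*$ be any limit point of $\{z^k\}$. It lies in $S$. For each fixed $w\in S$, pass to the limit along a subsequence in

$$f(z^{k+1})-f(w)\le b\big(r_k+\|w-z^{k+1}\|\big)\|w-z^{k+1}\|.$$

Since $r_k\to0$, the point $z^*$ is $0$-stationary on $S$, and so it is critical. In (i), every pair $(x^*,y^*)$ in the statement is such a limit point, because $x^k\to x^*$. $\square$

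**Remark 3.5.** (1) The bound $2M$ depends only on $A,C,Q,l,\mu$ and $\rho$. It is the same for all runs that stay in the ball of radius $\rho$, whatever the starting point and the choices of projections.

(2) Theorems 2.3 and 2.4 hold for definable sets and functions in any o-minimal structure on the real field [10]. The proof therefore applies unchanged when $C$ and $Q$ are definable in one such structure.
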